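\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sym}{\mathrm{Sym}_m}
\newcommand{\MN}{\mathrm{MN}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Discretely Observed Signature SDEs]{Discretely Observed Signature SDEs:\\ Information Loss and Efficient Estimation}
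\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The coefficients of a signature SDE depend on iterated integrals of its solution, which cannot be computed exactly from finitely many samples. We determine how much statistical information this costs. For a nondegenerate signature SDE sampled at $N$ equally spaced times, we prove local asymptotic mixed normality at rate $\sqrt N$, with a Fisher information that is in general smaller than the classical one. The L\'evy areas between sampling times add up to a hidden Gaussian signal of the same size as the statistical error, and the limit is a Kalman--Bucy model. We construct an estimator that attains the resulting bound, and show that inserting the signature of the interpolated data into the quasi-likelihood can be worse by an arbitrarily large factor. We also find the optimal reconstruction of the signature itself. For linear signature SDEs with unrestricted diffusion parameters, we prove that information is lost almost surely unless the coefficients of the covariance are invariant under exchanging adjacent spatial letters, in which case nothing is lost.
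\end{abstract}

\maketitle

\section{Introduction}

Stochastic differential equations (SDEs) are formulated in continuous time and fitted to discrete samples. For a \emph{path-independent} SDE
\[
dY_t=a_\theta(Y_t)\,dt+b_\theta(Y_t)\,dW_t
\]
with invertible covariance $c=b_\theta b_\theta^\top$, the effect of sampling is well understood. The model given by $Y_{1/N},Y_{2/N},\dots,Y_1$ has the \emph{local asymptotic mixed normality} (LAMN) property at rate $\sqrt N$ \cite{Doh,Gob}, with Fisher information
\begin{equation}\label{eq:classical}
\cJ_{ij}=\frac12\int_0^1\operatorname{tr}\big(c^{-1}\partial_{\theta_i}c\;c^{-1}\partial_{\theta_j}c\big)\,dt .
\end{equation}
The best possible asymptotic covariance of an estimator is therefore $\cJ^{-1}$, and the Gaussian quasi-likelihood estimator attains it \cite{GJ}.

A flexible class of \emph{path-dependent} models is given by the \emph{signature SDEs} of Cuchiero, Svaluto-Ferro and Teichmann \cite{CST},
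\begin{equation}\label{eq:sde}
dY_t=A_\theta(\bY_t)\,dt+B_\theta(\bY_t)\circ dW_t .
\end{equation}
Here $\bY_t$ is the truncated \emph{signature} of $u\mapsto(u,Y_u)$ on $[0,t]$, that is, the collection of its iterated integrals up to a fixed level. Semnani, Guan, Robeva and Lee \cite{SGRL} construct a consistent estimator of $\theta$ when $A_\theta$ and $B_\theta$ are linear. Their theory treats the signature as observed. In their experiments \cite[Section 6]{SGRL}, as in practice, it is computed from a sampled path by piecewise linear interpolation. We call the result the \emph{polygonal signature}.

The distinction matters already for the planar linear signature SDE
\begin{equation}\label{eq:example}
\begin{aligned}
dY^{(1)}_t&=dW^{(1)}_t,\\
dY^{(2)}_t&=\Big(\theta+\lambda\big(\bY^{(1,2)}_t-\bY^{(2,1)}_t\big)\Big)\circ dW^{(1)}_t+dW^{(2)}_t,
\end{aligned}
\end{equation}
where $\lambda\neq0$ is known. Formula \eqref{eq:classical} gives $\cJ=1$. However, the coefficient involves the signed area swept by the path, and the polygon misses that area by an amount of order $N^{-1/2}$. This is also the precision with which we hope to find $\theta$. We will see that the quasi-likelihood estimator based on the polygon has asymptotic variance $1+\lambda^2/3$, and that the best possible variance is $\lambda\coth\lambda$.

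In this article, we ask how much information about a signature SDE is lost because its signature has to be recovered from samples. We answer the question for Brownian noise and nondegenerate covariance, in three steps.\medskip

\textbf{The Exact Fisher Information.}
In Section \ref{sec:polygon}, we show that the rescaled error of the polygonal signature converges to a conditionally Gaussian process $Z$. At the parameter $\theta_0+h/\sqrt N$, the cumulative residuals of the quasi-likelihood converge to
\begin{equation}\label{eq:limit}
d\xi_t=(G_th+H_tZ_t)\,dt+dM_t .
\end{equation}
Here $M$ is a Brownian motion, and $G$ and $H$ are the normalized derivatives of the covariance with respect to the parameter and the signature. Our main result, Theorem \ref{thm:lamn}, shows that the exact likelihood of the samples contains no more information than \eqref{eq:limit}.

\begin{theorem}[Informal]
A discretely observed nondegenerate signature SDE has the LAMN property at rate $\sqrt N$, with information
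\[
\cI=G^*(\Id+K)^{-1}G\;\le\;G^*G=\cJ,
\]
where $K$ is the conditional covariance operator of the process $H_tZ_t$ on $L^2([0,1])$.
\end{theorem}

\textbf{Efficient Estimation.}
In Section \ref{sec:estimation}, we correct the quasi-score by solving a linear boundary value problem. The next statement summarizes Theorems \ref{thm:estimators} and \ref{thm:signature}.

\begin{theorem}[Informal]
The corrected estimator has the optimal asymptotic covariance $\cI^{-1}$. The uncorrected one has covariance $\cJ^{-1}+\cJ^{-1}G^*KG\cJ^{-1}$. A similar correction of the polygonal signature gives an asymptotically optimal estimate of the true signature.
\end{theorem}

\textbf{A Dichotomy for Linear Signature SDEs.}
In the linear case, the covariance is a linear combination of signature coordinates. These are indexed by words in a time letter $0$ and spatial letters $1,\dots,m$. Theorem \ref{thm:dichotomy} decides from the coefficients whether information is lost.

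\begin{theorem}[Informal]
Consider a nondegenerate linear signature SDE in which all diffusion parameters are unknown. If exchanging two adjacent spatial letters never changes the coefficient of a word in the covariance, then $\cI=\cJ$. Otherwise, $\cI\neq\cJ$ almost surely.
\end{theorem}

A signature SDE is a degenerate diffusion of which only some coordinates are observed. The closest earlier LAMN results are those of Gloter and Gobet \cite{GG} on integrated diffusions, and of Fukasawa and Ogihara \cite{FO} on completely or partially observed degenerate diffusions. In these models, the noise acts in a fixed subspace and reaches the other coordinates through the drift, and the information is a time integral of a function of the current state. In ours, hidden coordinates are reached through brackets of the noise directions, and the information couples different times. The discretization error of stochastic integrals is classical \cite{CC,Roo,JP}, and sharp rates for signatures appear in \cite{ABPR,Hub}. Those works do not study the likelihood. To our knowledge, the effect of this error on the information bound has not been determined before.

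Several ideas in our proofs come from elsewhere. We expand one-step densities in the Hellinger sense by Malliavin calculus, following \cite{Jeg82,Gob,FO}. We then integrate out hidden variables in the spirit of Le Cam and Yang \cite{LY}, using a reference measure as in nonlinear filtering \cite{Zak}. The new step is the choice of this measure, under which the missing areas satisfy a central limit theorem conditionally on all the data. Appendix \ref{apx:notation} lists our notation, and Appendix \ref{apx:proofs} proves the auxiliary statements.

\section{Preliminaries}

This section fixes the statistical model and states the published results that we use.

\subsection{Signature SDEs}
Let $V=\R^{m+1}$ have the basis $e_0,\dots,e_m$, and identify $\R^m$ with the span of $e_1,\dots,e_m$. Fix $q\ge1$, and let $\tV=\bigoplus_{k\le q}V^{\otimes k}$ be the truncated tensor algebra with its Euclidean structure. We write its product by juxtaposition, its unit as $\bone$, and $[x,x']=xx'-x'x$. Let $\tV_0$ and $\tV_1$ consist of the elements with scalar part $0$ and $1$. The set $\tV_1$ is a group and an affine space.

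Let $\Theta\subset\R^d$ be open. Let $A_\theta(s)\in\R^m$ and $B_\theta(s)\in\R^{m\times n}$ be smooth functions of $(\theta,s)\in\Theta\times\tV_1$. We denote the columns of $B_\theta$ by $B^a_\theta$, and put $c_\theta=B_\theta B_\theta^\top$. Linearity is not needed until Section \ref{sec:linear}. As in \cite{SGRL}, we interpret \eqref{eq:sde} through the lifted equation
\begin{equation}\label{eq:lift}
d\bY_t=\bY_t\big(e_0+A_\theta(\bY_t)\big)\,dt+\sum_{a=1}^n\bY_tB^a_\theta(\bY_t)\circ dW^{(a)}_t,\qquad \bY_0=\bone .
\end{equation}
It has a unique strong solution up to explosion, and $Y$ is the $\R^m$-component of this solution. All solutions are driven by the same Brownian motion $W$, whose filtration is $(\mathcal F_t)$. From now on, we fix $\theta_0\in\Theta$ and reserve the symbol $\bY$ for the solution at $\theta_0$.

\begin{definition}
Let $\Omega_0$ be the event that $\bY$ exists on $[0,1]$ and $c_{\theta_0}(\bY_t)$ is invertible for all $t\in[0,1]$. The model is \emph{regular} if $A_\theta(s)$ and $B_\theta(s)$ are constant in $(\theta,s)$ for $s$ outside a compact set, and $c_\theta(s)\ge\kappa\,\Id$ everywhere for some $\kappa>0$.
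\end{definition}

Linear signature SDEs may explode or degenerate, so we state our theorems on $\Omega_0$. Regular models serve only as an intermediate step.

Put $\eps=N^{-1/2}$ and $t_k=k/N$. For $h\in\R^d$, the phrase \emph{under $h$} means that the data $(Y_{t_k})_{k\le N}$ come from the solution with parameter $\theta_N=\theta_0+\eps h$. Their law is $P^N_h$, with a cemetery value assigned in case of explosion. A statistic is set to zero wherever its formula is undefined.

We say that $X_N\to X$ \emph{stably on $\Omega_0$} if $\E[f(X_N)U]\to\E[f(X)U]$ for every bounded continuous $f$ and every bounded function $U$ of $W$ that vanishes off $\Omega_0$. Processes carry the Skorokhod topology. We write $\MN(\mu,\Sigma)$ for a variable that, given $W$, is normal with mean $\mu$ and covariance $\Sigma$.

\subsection{Limit Theorems}
Let $\E_k$ denote conditional expectation given $\mathcal F_{t_k}$. We identify a sequence $(x_k)$ with the step function $t\mapsto x_{\lfloor Nt\rfloor}$.

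\begin{theorem}[{\cite[I.3.30, IX.7.28, VI.6.22]{JS}}]\label{thm:arrays}
For each $N$, let $\zeta_k$ be square integrable $\mathcal F_{t_{k+1}}$-measurable vectors, and let $X^N_k=\sum_{j<k}\zeta_j$. Unqualified limits below are in probability.
\begin{enumerate}
\item If $\sum_k\E_k|\zeta_k|\to0$, then $\sum_k|\zeta_k|\to0$; here integrability suffices. If $\sum_k|\E_k\zeta_k|\to0$ and $\sum_k\E_k|\zeta_k|^2\to0$, then $X^N\to0$ uniformly.
\item Suppose that the sums over $k$ of $|\E_k\zeta_k|$, $\E_k|\zeta_k|^4$ and $|\E_k[\zeta_k(W_{t_{k+1}}-W_{t_k})^\top]|$ tend to zero. Suppose also that $\sum_{k<\lfloor Nt\rfloor}\E_k[\zeta_k\zeta_k^\top]\to\int_0^t\Sigma_u\,du$ for each $t$, with $\Sigma$ continuous and adapted. Then $X^N\to X=\int\Sigma^{1/2}d\beta$ stably, where $\beta$ is a Brownian motion independent of $W$. If $U^N$ are adapted step processes and $(U^N,X^N)\to(U,X)$ stably, then jointly $\int U^N_-\,dX^N\to\int U_-\,dX$.
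\end{enumerate}
\end{theorem}

\begin{theorem}[{Le Cam, \cite[Lemma 6.4, Theorem 6.6]{vdV}}]\label{thm:lecam}
Let $\Lambda_N$ be the log-likelihood ratio of $\PP^N$ to $\QQ^N$. Suppose that $(X_N,\Lambda_N)$ converges in law under $\PP^N$ to $(X,\Lambda)$, where $\Lambda$ is finite and $\E e^{-\Lambda}=1$. Then $\PP^N$ and $\QQ^N$ are mutually contiguous. Under $\QQ^N$, the pair converges to the law of $(X,\Lambda)$ weighted by $e^{-\Lambda}$.
\end{theorem}

\subsection{Densities of Wiener Functionals}
Let $\mathbb D^\infty$ be the space of Wiener functionals whose Malliavin derivatives of all orders have all moments. The next statement is a standard consequence of integration by parts.

\begin{theorem}[{\cite{Wat}, \cite[Section 2.1]{Nua}}]\label{thm:malliavin}
Let $F_\sigma\in(\mathbb D^\infty)^m$ and $U_\sigma\in\mathbb D^\infty$ depend smoothly on a Euclidean parameter $\sigma$. Suppose that every moment of the inverse Malliavin matrix of $F_\sigma$ is locally bounded in $\sigma$. Then the signed measure $\E[U_\sigma;F_\sigma\in dx]$ has a density $p^U_\sigma(x)$ that is smooth in $(\sigma,x)$. Moreover, $\partial_\sigma p^1_\sigma=p^{U'}_\sigma$ for a smooth family $U'_\sigma$ of vectors with entries in $\mathbb D^\infty$.
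\end{theorem}

\section{The Polygonal Signature}\label{sec:polygon}

We first describe the error of the polygonal signature over one sampling interval, and then over $[0,1]$.

\begin{definition}
Under $h$, let $S_k$ be the true signature at time $t_k$, and let $y_k=\eps^{-1}(Y_{t_{k+1}}-Y_{t_k})$. The \emph{polygonal signature} is given by
\[
\hS_0=\bone,\qquad \hS_{k+1}=\hS_k\exp(\eps^2e_0+\eps y_k).
\]
The \emph{local error} $\alpha_k\in\tV_0$ and the \emph{accumulated error} $Z^N_k\in\tV_0$ are defined by
\begin{equation}\label{eq:errors}
S_{k+1}=S_k(\bone+\eps^2\alpha_k)\exp(\eps^2e_0+\eps y_k),\qquad S_k=(\bone+\eps Z^N_k)\hS_k .
\end{equation}
\end{definition}

Only $y_k$ and $\hS_k$ are observed. Computing $S_{k+1}\hS_{k+1}^{-1}$ from \eqref{eq:errors} gives
\begin{equation}\label{eq:recursion}
Z^N_{k+1}-Z^N_k=\eps S_k\alpha_k\hS_k^{-1}=\eps S_k\alpha_kS_k^{-1}(\bone+\eps Z^N_k).
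\end{equation}

Let $\Sym$ be the space of symmetric $m\times m$ matrices with the Frobenius inner product. A star denotes an adjoint.

\begin{definition}
Let $\vartheta=(\theta,s)$ be such that $c=c_\theta(s)$ is invertible. For $y\in\R^m$, $h\in\R^d$ and $z\in\tV_0$, define elements of $\Sym$ by
\begin{gather*}
r(\vartheta,y)=\tfrac1{\sqrt2}\big(c^{-1/2}yy^\top c^{-1/2}-\Id\big),\\
G(\vartheta)h=\tfrac1{\sqrt2}\,c^{-1/2}\,\partial_\theta c[h]\,c^{-1/2},\qquad
H(\vartheta)z=\tfrac1{\sqrt2}\,c^{-1/2}\,\partial_sc[zs]\,c^{-1/2}.
\end{gather*}
Define a positive semidefinite operator on $\tV_0$ by
\[
\Gamma(\vartheta)=\frac14\sum_{a<b}v_{ab}v_{ab}^*,\qquad v_{ab}=s\,[B^a_\theta(s),B^b_\theta(s)]\,s^{-1}.
\]
\end{definition}

If $y$ is centered normal with covariance $c$, then $r(\vartheta,y)$ has mean zero and identity covariance on $\Sym$. The derivative of this normal log-density in the direction $(h,zs)$ is $\langle G(\vartheta)h+H(\vartheta)z,\,r(\vartheta,y)\rangle$.

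\subsection{A Single Sampling Interval}
Suppose that the model is regular. For $\vartheta=(\theta,s)$ and any real $\eps$, let $X$ solve
\[
dX_u=\eps^2X_u\big(e_0+A_\theta(X_u)\big)du+\eps\sum_aX_uB^a_\theta(X_u)\circ dW^{(a)}_u,\qquad X_0=s,
\]
and put
\begin{equation}\label{eq:onestep}
y=\eps\int_0^1A_\theta(X_u)\,du+\int_0^1B_\theta(X_u)\circ dW_u,\qquad
\alpha=\eps^{-2}\big(s^{-1}X_1\exp(-\eps^2e_0-\eps y)-\bone\big).
\end{equation}
By the Markov property and Brownian scaling, the conditional law of $(y_k,\alpha_k,\eps^{-1}(W_{t_{k+1}}-W_{t_k}))$ given $\mathcal F_{t_k}$ is the law of $(y,\alpha,W_1)$ at the point $\vartheta_k=(\theta_N,S_k)$. Let
\[
\mathcal A^{ab}=\frac12\int_0^1\big(W^{(a)}dW^{(b)}-W^{(b)}dW^{(a)}\big),\qquad a<b,
\]
be the L\'evy areas. They are uncorrelated and have variance $1/4$. The time reversal $W_u\mapsto W_1-W_{1-u}$ fixes $W_1$ and changes their signs, so
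\begin{equation}\label{eq:reversal}
\E[\mathcal A^{ab}\mid W_1]=0 .
\end{equation}

\begin{lemma}\label{lem:onestep}
In a regular model, the following hold as $\eps\to0$, uniformly for $\vartheta$ in compact sets.
\begin{enumerate}
\item The variables $y$ and $\alpha$ converge in every $L^p$, $p<\infty$, to $B_\theta(s)W_1$ and $\sum_{a<b}\mathcal A^{ab}[B^a_\theta(s),B^b_\theta(s)]$. Moreover, $\E[yy^\top]=c_\theta(s)+O(\eps^2)$ and $\E\alpha=O(\eps^2)$.
\item We have $\E\big|\E[\alpha\mid y]\big|^2\to0$.
\item The variable $y$ has a density $p_\eps(\vartheta;\cdot)$. As $(\eps,g,z)\to0$ in $\R\times\R^d\times\tV_0$,
\[
\Big\|\sqrt{p_\eps(\theta+g,s+zs;\cdot)}-\sqrt{p_\eps(\vartheta;\cdot)}\,\Big(1+\tfrac12\big\langle G(\vartheta)g+H(\vartheta)z,\,r(\vartheta,\cdot)\big\rangle\Big)\Big\|_{L^2}=o(|g|+|z|).
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{apx:proofs}.\end{proof}

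\subsection{The Limit Model}
On $\Omega_0$, let $G_t,H_t,\Gamma_t$ be the values of $G,H,\Gamma$ at $(\theta_0,\bY_t)$, and let $C_t=\int_0^t\Gamma_u\,du$. We regard $G$ as an operator from $\R^d$ to $\mathbb L=L^2([0,1],\Sym)$. Define $K:\mathbb L\to\mathbb L$ by
\begin{equation}\label{eq:K}
(Kf)_t=H_t\int_0^1C_{t\wedge u}H_u^*f_u\,du,\qquad\text{so that}\qquad
\langle f,Kf\rangle=\int_0^1\Big|\Gamma_u^{1/2}\int_u^1H_t^*f_t\,dt\Big|^2du .
\end{equation}
Thus $K$ is bounded, self-adjoint and positive semidefinite.

\begin{definition}
Put
\[
w=(\Id+K)^{-1}G,\qquad \cI=G^*w,\qquad \cJ=G^*G .
\]
Let $\beta$ and $M$ be standard Brownian motions in $\tV_0$ and $\Sym$, independent of each other and of $W$. The \emph{limit model} with parameter $h$ is
\[
Z_t=\int_0^t\Gamma_u^{1/2}d\beta_u,\qquad \xi_t=\int_0^t(G_uh+H_uZ_u)\,du+M_t,\qquad \Delta=\int_0^1w_t^*\,d\xi_t .
\]
The last integral is a Wiener integral, taken conditionally on $W$.
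\end{definition}

The matrix $\cJ$ is the one in \eqref{eq:classical}. Given $W$, the variables $\int\langle f,d\xi\rangle$ with $f\in\mathbb L$ are jointly normal, and
\begin{equation}\label{eq:gaussian}
\int_0^1\langle f_t,d\xi_t\rangle\sim\MN\big(\langle f,Gh\rangle,\ \langle f,(\Id+K)f\rangle\big),\qquad \Delta\sim\MN(\cI h,\cI).
\end{equation}
By \eqref{eq:K}, we have $w_t=G_t-H_t\psi_t$, where $\psi$ solves the linear boundary value problem
\begin{equation}\label{eq:bvp}
\dot\psi_t=\Gamma_t\rho_t,\qquad \dot\rho_t=-H_t^*(G_t-H_t\psi_t),\qquad \psi_0=0,\quad\rho_1=0 .
\end{equation}
This is the Hamiltonian system of the Kalman--Bucy problem \cite{KB} with signal $Z$ and observation $\xi$.

\begin{definition}
For $\theta\in\Theta$, let $\widehat G,\widehat H,\widehat\Gamma$ be the step functions obtained by evaluating $G,H,\Gamma$ at $(\theta,\hS_k)$. Define $\widehat C,\widehat K,\widehat w,\widehat\psi$ from them by the formulas above, and put
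\[
\xi^N_t(\theta)=\eps^{-1}\int_0^tr\big(\theta,\hS_{\lfloor Nu\rfloor},y_{\lfloor Nu\rfloor}\big)\,du,\qquad
\Delta_N(\theta)=\int_0^1\widehat w_t^{\,*}\,d\xi^N_t(\theta),\qquad \cI_N(\theta)=\widehat G^*\widehat w .
\]
We omit the argument when $\theta=\theta_0$.
\end{definition}

These statistics depend only on the data, and they are computed by solving \eqref{eq:bvp} with piecewise constant coefficients. We also use the unobserved residuals $r_k=r(\vartheta_k,y_k)$ and their sums $M^N_k=\eps\sum_{j<k}r_j$.

\begin{proposition}\label{prop:limit}
In a regular model, the following hold under $h$. The limits in law are joint and stable, and the remainders are uniform in $t$ and in $g$ on bounded sets.
\begin{enumerate}
\item The solution with parameter $\theta_N$ and the process $\hS$ converge to $\bY$ uniformly in probability, and $(Z^N,M^N)\to(Z,M)$.
\item Let $\phi(\theta,s)$ be a smooth family of linear maps from $\Sym$ to a Euclidean space. Put $\phi_t=\phi(\theta_0,\bY_t)$ and $X^N_t(\theta)=\int_0^t\phi(\theta,\hS_{\lfloor Nu\rfloor})\,d\xi^N_u(\theta)$. Then
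\[
X^N(\theta_0)\to\int_0^\cdot\phi_u\,d\xi_u,\qquad X^N_t(\theta_0+\eps g)=X^N_t(\theta_0)-\int_0^t\phi_uG_ug\,du+o_P(1).
\]
\item We have $\Delta_N\to\Delta$. Furthermore, $\Delta_N(\theta_0+\eps g)=\Delta_N-\cI g+o_P(1)$ and $\cI_N(\theta_0+\eps g)=\cI+o_P(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{apx:proofs}.\end{proof}

To remove the regularity assumption, exhaust the open set $\cO=\{s:\det c_{\theta_0}(s)>0\}$ by bounded open sets $\cO_j$ with $\overline{\cO_j}\subset\cO_{j+1}$. We may assume $\bone\in\cO_1$, since $\Omega_0$ is empty when $\bone\notin\cO$. For $j\ge1$, let $\Omega_j$ be the event that $\bY$ stays in $\cO_j$ on $[0,1]$. These events increase to $\Omega_0$.

\begin{lemma}\label{lem:local}
For each $j\ge1$, there is a regular model near $\theta_0$, driven by $W$ and $m$ further Brownian motions, which has the same event $\Omega_j$ and satisfies the following on $\Omega_j$.
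\begin{enumerate}
\item It has the same processes $\bY,G,H,\Gamma$ as the original model.
\item Under each $h$, outside an event whose probability tends to zero, the two models have the same data and the same $\widehat G,\widehat H,\widehat\Gamma,\xi^N(\theta)$ for all $\theta$ near $\theta_0$.
\item Under $0$, the difference of their likelihood ratios $dP^N_h/dP^N_0$ tends to zero in probability.
\end{enumerate}
In particular, parts (2) and (3) of Proposition \ref{prop:limit} hold on $\Omega_0$ for every model.
\end{lemma}
\begin{proof}See Appendix \ref{apx:proofs}.\end{proof}

\section{Local Asymptotic Mixed Normality}

Proposition \ref{prop:limit} identifies the limit of certain statistics. To obtain a lower bound for all estimators, we must expand the exact likelihood, which is an integral over the hidden errors $\alpha_0,\dots,\alpha_{N-1}$.

\subsection{A Reference Measure}
Suppose that the model is regular. Let $\nu_\eps(\vartheta,y;d\alpha)$ be a measurable version of the conditional law of $\alpha$ given $y$ in \eqref{eq:onestep}, chosen to have finite fourth moments everywhere. Consider the space of sequences $(y_k,\alpha_k)_{k<N}$, on which $S_k$ and $Z^N_k$ are defined by \eqref{eq:errors}. The law of this sequence under $h$ is
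\[
\PP_h=\prod_{k<N}p_\eps(\theta_N,S_k;y_k)\,dy_k\;\nu_\eps(\theta_N,S_k,y_k;d\alpha_k).
\]

\begin{definition}
The \emph{reference measure} is
\[
\QQ_h=\prod_{k<N}p_\eps(\theta_0,\hS_k;y_k)\,dy_k\;\nu_\eps(\theta_N,S_k,y_k;d\alpha_k).
\]
The log-likelihood ratio of $\PP_h$ to $\QQ_h$ is
\[
\Lambda_N=\sum_{k<N}\log\frac{p_\eps(\theta_N,S_k;y_k)}{p_\eps(\theta_0,\hS_k;y_k)} .
\]
\end{definition}

Since $\hS_k$ is a function of $y_0,\dots,y_{k-1}$, the measure $\QQ_h$ has two useful properties. The law $Q^N$ of the data under $\QQ_h$ does not depend on $h$. Also, given \emph{all} the data, the $\alpha_k$ are still drawn successively from the kernels $\nu_\eps$. Under $\PP_h$ the second property fails in general, because later increments carry information about earlier areas.

Let $O_N=(\hS,\xi^N,\Delta_N,\cI_N)$ and $O=(\bY,\xi,\Delta,\cI)$. The statistic $O_N$ is a function of the data that does not involve $h$.

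\begin{lemma}\label{lem:complete}
Put $b_t=G_th+H_tZ_t$. Under $\PP_h$, the triple $(O_N,Z^N,\Lambda_N)$ converges in law to $(O,Z,\Lambda)$, where
\[
\Lambda=\int_0^1\langle b_t,dM_t\rangle+\frac12\int_0^1|b_t|^2dt .
\]
The variable $\Lambda$ is almost surely a measurable function of $(O,Z)$, and $\E e^{-\Lambda}=1$. Hence $\PP_h$ and $\QQ_h$ are mutually contiguous.
\end{lemma}
\begin{proof}See Appendix \ref{apx:proofs}.\end{proof}

The next lemma says that $O_N$ contains, in the limit, everything the data reveal about the hidden error.

\begin{lemma}\label{lem:sufficient}
Let $T_N$ be any functions of the data with values in $[-\infty,\infty]$. Suppose that, along a subsequence, $(O_N,T_N,Z^N)$ converges in law under $\QQ_h$ to $(O,T,Z)$. Then $T$ and $Z$ are conditionally independent given $O$.
\end{lemma}
\begin{proof}See Appendix \ref{apx:proofs}.\end{proof}

\subsection{The Likelihood Expansion}
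We now state the main result, for arbitrary smooth coefficients.

\begin{theorem}\label{thm:lamn}
Let the data be generated with parameter $\theta_0$. For every $h\in\R^d$, on $\Omega_0$,
\begin{equation}\label{eq:lamn}
\log\frac{dP^N_h}{dP^N_0}=h^\top\Delta_N-\frac12h^\top\cI_Nh+o_P(1).
\end{equation}
Moreover, $\cI_N\to\cI=G^*(\Id+K)^{-1}G$ in probability and $\Delta_N\to\MN(0,\cI)$ stably on $\Omega_0$. In particular, if $\Omega_0$ has probability one and $\cJ$ is almost surely invertible, then the model has the LAMN property at $\theta_0$ with rate $\sqrt N$ and information $\cI$.
\end{theorem}

\begin{proof}
The limits of $\cI_N$ and $\Delta_N$ follow from Proposition \ref{prop:limit}, Lemma \ref{lem:local} and \eqref{eq:gaussian}. Since $\cI\ge\cJ/(1+\|K\|)$, the matrix $\cI$ is invertible whenever $\cJ$ is. It remains to prove \eqref{eq:lamn}. Its right-hand side is tight, so by Lemma \ref{lem:local} we may assume that the model is regular.

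Let $\mathbf P_h$ be the limit law in Lemma \ref{lem:complete}. By Theorem \ref{thm:lecam}, the triple $(O_N,Z^N,\Lambda_N)$ converges under $\QQ_h$ to the equivalent law $\mathbf Q_h=e^{-\Lambda}\mathbf P_h$. The $O$-marginal $\mathbf Q^O$ of $\mathbf Q_h$ is the limit law of $O_N$ under $Q^N$, so it does not depend on $h$. The $O$-marginal $\mathbf P_h^O$ of $\mathbf P_h$ has the positive density
\[
\Psi_h(O)=\E_{\mathbf Q_h}[e^\Lambda\mid O]
\]
with respect to $\mathbf Q^O$.

Let $L_{N,h}$ be the density of the absolutely continuous part of $P^N_h$ with respect to $Q^N$. We claim that $(O_N,L_{N,h})\to(O,\Psi_h(O))$ in law under $Q^N$. The variables $L_{N,h}$ are tight because their means are at most one. Take any subsequence along which $(O_N,L_{N,h},Z^N,\Lambda_N)$ converges under $\QQ_h$, with limit $(O,L,Z,\Lambda)$. By contiguity, $L_{N,h}$ and $e^{\Lambda_N}$ are uniformly integrable under $\QQ_h$, and the masses of the singular parts of $P^N_h$ and $\PP_h$ tend to zero. For bounded continuous $f$, both
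\[
\E_{\QQ_h}\big[f(O_N,L_{N,h})L_{N,h}\big]\qquad\text{and}\qquad\E_{\QQ_h}\big[f(O_N,L_{N,h})e^{\Lambda_N}\big]
\]
therefore equal $\E_{\PP_h}f(O_N,L_{N,h})+o(1)$. Passing to the limit gives $L=\E[e^\Lambda\mid O,L]$. Now $\Lambda$ is a function of $(O,Z)$, and Lemma \ref{lem:sufficient} shows that $L$ and $Z$ are conditionally independent given $O$. Hence $L=\E[e^\Lambda\mid O]=\Psi_h(O)$, which proves the claim.

Apply the claim to $h$ and to $0$. Both limits are functions of $O$, so the convergence is joint. Consequently, under $Q^N$,
\begin{equation}\label{eq:ratio}
\Big(O_N,\frac{L_{N,h}}{L_{N,0}}\Big)\longrightarrow\Big(O,\frac{\Psi_h(O)}{\Psi_0(O)}\Big)=\Big(O,\frac{d\mathbf P^O_h}{d\mathbf P^O_0}(O)\Big).
\end{equation}

We compute the last density conditionally on $\bY$, whose law is the same under $\mathbf P_h$ and $\mathbf P_0$. By \eqref{eq:gaussian}, weighting the conditional Gaussian law at $h=0$ by $\exp(h^\top\Delta-\frac12h^\top\cI h)$ preserves its mass and its covariance. It shifts the mean of $\int\langle f,d\xi\rangle$ by
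\[
\langle f,(\Id+K)wh\rangle=\langle f,Gh\rangle .
\]
The weighted law is thus the conditional law at $h$, and the density in \eqref{eq:ratio} is $\exp(h^\top\Delta-\frac12h^\top\cI h)$. Since $\Delta_N$ and $\cI_N$ are components of $O_N$, it follows that
\[
\log(L_{N,h}/L_{N,0})-h^\top\Delta_N+\tfrac12h^\top\cI_Nh\to0
\]
in $Q^N$-probability. By contiguity, this also holds in $P^N_0$-probability, and $L_{N,h}/L_{N,0}=dP^N_h/dP^N_0$ with $P^N_0$-probability tending to one.
\end{proof}

\begin{remark}
When $c_\theta$ depends only on $(t,Y_t)$, we have $K=0$ and recover \eqref{eq:classical}. As in that case, parameters that enter only the drift have zero information at this rate. For a fixed number of independent trajectories, the informations add. We do not treat singular covariances or a growing number of trajectories.
\end{remark}

\section{Efficient Estimation}\label{sec:estimation}

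Under the LAMN property, Jeganathan's convolution and local minimax theorems \cite{Jeg82,Jeg83} identify $\MN(0,\cI^{-1})$ as the optimal limit law of an estimator. We attain this law by a one-step correction, and then solve the corresponding problem for the signature.

\subsection{Estimating the Parameter}
Call $\bar\theta_N$ a \emph{preliminary estimator} if $\sqrt N(\bar\theta_N-\theta_0)$ is tight on $\Omega_0$ under every $h$. Proposition \ref{prop:preliminary} constructs one for linear signature SDEs. The \emph{corrected estimator} is
\[
\widehat\theta_N=\bar\theta_N+\eps\,\cI_N(\bar\theta_N)^{-1}\Delta_N(\bar\theta_N).
\]
The \emph{plug-in estimator} $\check\theta_N$ is defined in the same way with $\widehat K$ replaced by zero. It is the one-step estimator for the quasi-likelihood that treats $y_k$ as centered normal with covariance $c_\theta(\hS_k)$.

\begin{theorem}\label{thm:estimators}
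Suppose that $\cJ$ is almost surely invertible on $\Omega_0$. Under every $h$, stably on $\Omega_0$,
\[
\sqrt N(\widehat\theta_N-\theta_N)\to\MN(0,\cI^{-1}),\qquad
\sqrt N(\check\theta_N-\theta_N)\to\MN(0,\mathcal V),
\]
where $\mathcal V=\cJ^{-1}G^*(\Id+K)G\cJ^{-1}$. The second limit also holds for any preliminary estimator that is a critical point of the quasi-likelihood. We have $\cJ^{-1}\le\cI^{-1}\le\mathcal V$, and $\mathcal V=\cI^{-1}$ exactly when $K$ maps the range of $G$ into itself.
\end{theorem}

\begin{proof}
Put $g=\sqrt N(\bar\theta_N-\theta_0)$. The expansions in Proposition \ref{prop:limit} are uniform in bounded $g$, so
\[
\sqrt N(\widehat\theta_N-\theta_0)=g+\cI^{-1}(\Delta_N-\cI g)+o_P(1)=\cI^{-1}\Delta_N+o_P(1).
\]
By \eqref{eq:gaussian}, the limit is $\MN(h,\cI^{-1})$. Part (2) of the same proposition, with $\phi=G^*$, shows that the normalized quasi-score at $\theta_0+\eps g$ is $X^N_1(\theta_0)-\cJ g+o_P(1)$. For the plug-in estimator, and for a critical point, the rescaled deviation from $\theta_0$ is therefore $\cJ^{-1}X^N_1(\theta_0)+o_P(1)$. Its limit is $\cJ^{-1}\int G_t^*d\xi_t\sim\MN(h,\mathcal V)$.

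The inequality $\cI\le\cJ$ follows from $K\ge0$. The rest is the classical comparison of ordinary and generalized least squares \cite{Kru}. With $D=G\cJ^{-1}-w\cI^{-1}$, expanding gives
\[
D^*(\Id+K)D=\mathcal V-\cI^{-1}.
\]
Finally, $D=0$ exactly when $(\Id+K)^{-1}$ preserves the range of $G$. That range is finite-dimensional, so this is equivalent to its invariance under $K$.
\end{proof}

\subsection{Estimating the Signature}
Suppose now that $\theta_0$ is known. For Brownian motion, \eqref{eq:reversal} shows that the polygonal area is the best estimate of the true area, as observed by Clark and Cameron \cite{CC}. For a signature SDE, the residuals can improve on it.

Define $R:\tV_0\to\mathbb L$ by $(Rz)_t=H_tC_tz$, and define $\widehat R$ likewise. Put
\[
\Pi=C_1-R^*(\Id+K)^{-1}R,\qquad
\widehat Z=\int_0^1\big((\Id+\widehat K)^{-1}\widehat R\big)_t^*\,d\xi^N_t,\qquad
\widetilde S=(\bone+\eps\widehat Z)\hS_N .
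\]
Fix a linear functional $\ell$ on $\tV$, and let $x\in\tV_0$ represent the functional $z\mapsto\ell(z\bY_1)$.

\begin{theorem}\label{thm:signature}
Let the data be generated with parameter $\theta_0$. Stably on $\Omega_0$,
\[
\sqrt N\,\ell(\bY_1-\hS_N)\to\MN(0,\langle x,C_1x\rangle),\qquad
\sqrt N\,\ell(\bY_1-\widetilde S)\to\MN(0,\langle x,\Pi x\rangle).
\]
Every sequence $U_N$ of real functions of the data satisfies
\[
\liminf_{N\to\infty}N\,\E\big[|U_N-\ell(\bY_1)|^2;\Omega_0\big]\ge\E\big[\langle x,\Pi x\rangle;\Omega_0\big].
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:local}, it suffices to work in a regular model on each $\Omega_j$. Given $\bY$, the covariance of $\int\langle f,d\xi\rangle$ and $\langle z,Z_1\rangle$ is $\langle f,Rz\rangle$. Put $w'=(\Id+K)^{-1}R$. By Gaussian regression, the law of $Z_1$ given $O$ is normal with mean $\int w_t'^*\,d\xi_t$ and covariance $\Pi$.

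We have $w'_t=H_t\psi'_t$, where $\psi'_0=0$ and $\dot\psi'_t=\Gamma_t(\Id-\int_t^1H_u^*w'_u\,du)$. The proof of Proposition \ref{prop:limit}(3) therefore applies to $w'$, and shows that $\widehat Z\to\E[Z_1\mid O]$ jointly with $Z^N$. The two limits now follow from the identities
\[
\sqrt N(\bY_1-\hS_N)=Z^N_N\hS_N,\qquad \sqrt N(\bY_1-\widetilde S)=(Z^N_N-\widehat Z)\hS_N .
\]

For the lower bound, put $T_N=\sqrt N(U_N-\ell(\hS_N))$. Choose a subsequence that attains the lower limit on $\Omega_j$, and along which $(O_N,T_N,Z^N,\Lambda_N)$ converges under $\QQ_0$, allowing infinite values of $T$. By Theorem \ref{thm:lecam}, its limit under $\PP_0$ is obtained by weighting with $e^\Lambda$. This weight is a function of $(O,Z)$, so it preserves the conditional independence in Lemma \ref{lem:sufficient}. The event $\Omega_j$ is an open condition on the path $\bY$, and $\hS-\bY\to0$ uniformly. By the portmanteau theorem, the lower limit is at least
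\[
\E\big[|T-\langle x,Z_1\rangle|^2;\Omega_j\big]\ge\E\big[\operatorname{Var}(\langle x,Z_1\rangle\mid O,T);\Omega_j\big]=\E\big[\langle x,\Pi x\rangle;\Omega_j\big].
\]
Let $j\to\infty$.
\end{proof}

\section{Information Loss for Linear Signature SDEs}\label{sec:linear}

We now suppose that $A_\theta$ and $B_\theta$ are linear in the signature, as in \cite{SGRL}. Raising $q$ does not change $G$ or $K$, because truncation is an algebra homomorphism. We may thus take $q$ to be at least twice the level of $B_\theta$. Recall that a \emph{Lie element} belongs to the Lie algebra generated by $e_0,\dots,e_m$, and a \emph{group-like element} is the exponential of a Lie element. Both $\bY_t$ and $\hS_k$ are group-like. By the shuffle identity, there is a linear map
\[
\gamma_\theta:\tV\to\Sym\qquad\text{with}\qquad c_\theta(s)=\gamma_\theta(s)\ \text{ for all group-like }s .
\]
Write $\gamma=\gamma_{\theta_0}$. For a Lie element $z$, differentiating along the group-like curve $u\mapsto\exp(uz)\bY_t$ gives
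\begin{equation}\label{eq:Hlinear}
H_tz=\tfrac1{\sqrt2}\,\gamma(\bY_t)^{-1/2}\,\gamma(z\bY_t)\,\gamma(\bY_t)^{-1/2}.
\end{equation}

\begin{definition}
Let $\mathfrak a$ be the two-sided ideal of $\tV$ generated by $[e_i,e_j]$ for $1\le i<j\le m$.
\begin{itemize}
\item The covariance is \emph{area-free} if $\gamma$ vanishes on $\mathfrak a$. Equivalently, the value of $\gamma$ on a word is unchanged when two adjacent nonzero letters are exchanged.
\item The model is \emph{shift-closed} if, for every Lie element $z\in\mathfrak a$, there is $h\in\R^d$ such that $\partial_\theta\gamma_{\theta_0}[h](s)=\gamma(zs)$ for all group-like $s$.
\end{itemize}
\end{definition}

The covariance is area-free when $m=1$, and whenever it is built from polynomials in $Y$ by products and integration in time. The model is shift-closed when all coefficients of $B_\theta$ up to a given level are unknown. Indeed, $s\mapsto B_{\theta_0}(\exp(uz)s)$ is again a linear map of at most that level, and we can differentiate at $u=0$.

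\begin{remark}
For the same reason, $B_\theta(S_k)=B_\theta((\bone+\eps Z^N_k)\hS_k)$ is a linear function of the polygonal signature, with coefficients that perform a hidden random walk of size $N^{-1/2}$. Sampling thus produces the kind of local parameter instability that is postulated in econometrics; compare \cite{MP}.
\end{remark}

We need a pathwise form of the linear independence of signature coordinates. Arguments of this type are well known; see \cite{FS}.

\begin{lemma}\label{lem:independent}
Almost surely on $\Omega_0$, there is no nonzero linear functional $\ell$ on $\tV$ such that $\ell(\bY_t)$ vanishes on an interval of positive length.
\end{lemma}
\begin{proof}See Appendix \ref{apx:proofs}.\end{proof}

\begin{theorem}\label{thm:dichotomy}
For a linear signature SDE, the following hold almost surely on $\Omega_0$.
\begin{enumerate}
\item If the covariance is area-free, then $K=0$. Hence $\cI=\cJ$, and the plug-in estimator in Theorem \ref{thm:estimators} is efficient.
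\item If the covariance is not area-free, then $K\ne0$. If in addition the model is shift-closed, then $\cI\ne\cJ$.
\end{enumerate}
\end{theorem}

\begin{proof}
The columns of $B_{\theta_0}(\bY_u)$ span $\R^m$. The range of $\Gamma_u$ is therefore spanned by the Lie elements
\[
z^{ij}_u=\bY_u[e_i,e_j]\bY_u^{-1}\in\mathfrak a,\qquad 1\le i<j\le m .
\]
If $\gamma$ vanishes on $\mathfrak a$, then \eqref{eq:Hlinear} gives $H_t\Gamma_u=0$ for all $t$ and $u$. This proves (1).

For (2), observe from \eqref{eq:K} and continuity in $u$ that $Kf=0$ implies
\begin{equation}\label{eq:kernel}
\int_u^1\langle H_tz^{ij}_u,f_t\rangle\,dt=0\qquad\text{for all }u,i,j .
\end{equation}
Fix an outcome for which the conclusion of Lemma \ref{lem:independent} holds. Fix $u<1$ and $i<j$, and consider the function $f_t=H_tz^{ij}_u$. If $K=0$, then $Kf=0$. If instead the model is shift-closed and $\cI=\cJ$, then $f$ lies in the range of $G$ by \eqref{eq:Hlinear}. Moreover, $G^*K(\Id+K)^{-1}G=\cJ-\cI=0$, which forces $KG=0$. So $Kf=0$ in this case too.

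In either case, \eqref{eq:kernel} shows that $\gamma(z^{ij}_u\bY_t)=0$ for all $t\in[u,1]$. By Lemma \ref{lem:independent}, the linear map $x\mapsto\gamma(z^{ij}_ux)$ is zero. Replacing $x$ by $\bY_ux$, we obtain
\[
\gamma\big(\bY_u[e_i,e_j]x\big)=0\qquad\text{for all }x\in\tV\text{ and }u<1 .
\]
A second application of the lemma, now in the variable $u$, gives $\gamma(x'[e_i,e_j]x)=0$ for all $x,x'\in\tV$. The covariance is then area-free, contrary to the hypothesis.
\end{proof}

In particular, areas that occur only in the drift, as in the experiments of \cite{SGRL}, cause no loss at this rate. We next verify the hypotheses of Theorem \ref{thm:estimators} when the covariance identifies the parameter.

\begin{proposition}\label{prop:preliminary}
Suppose that $\theta\mapsto\gamma_\theta$ is a smooth embedding. Then $\cJ$ is almost surely invertible on $\Omega_0$. Let $\bar\gamma$ minimize $\sum_k|y_ky_k^\top-\gamma'(\hS_k)|^2$ over all linear maps $\gamma':\tV\to\Sym$. Any measurable $\bar\theta_N$ that minimizes $|\gamma_\theta-\bar\gamma|$ to within $\eps$ is a preliminary estimator.
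\end{proposition}
\begin{proof}See Appendix \ref{apx:proofs}.\end{proof}

\begin{example}
Consider \eqref{eq:example}, and put $\ell(s)=s^{(1,2)}-s^{(2,1)}$. Since $Y^{(1)}=W^{(1)}$, the pair $(Y^{(2)},\ell(\bY))$ solves an affine system driven by continuous semimartingales. It does not explode, and $\det B_\theta=1$, so $\Omega_0$ has probability one. Proposition \ref{prop:preliminary} applies because the off-diagonal entry of $c_\theta(\bone)$ is $\theta$.

We compute with $q=2$. The matrix $B^{-1}(\partial_\theta c)B^{-\top}$ has zeros on the diagonal and ones off it, so $|G_t|=1$ and $\cJ=1$. Moreover, $[B^1,B^2]=[e_1,e_2]$ is central, and $H_t[e_1,e_2]=2\lambda G_t$. For a scalar function $f$, we get
\[
K(fG)_t=\lambda^2G_t\int_0^1(t\wedge u)f_u\,du .
\]
Hence $w=fG$, where $f''=\lambda^2f$, $f_0=1$ and $f'_1=0$. The solution is $f_t=\cosh(\lambda(1-t))/\cosh\lambda$, and therefore
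\[
\cI=\int_0^1f_t\,dt=\frac{\tanh\lambda}{\lambda},\qquad
\mathcal V=1+\lambda^2\int_0^1\!\!\int_0^1(t\wedge u)\,du\,dt=1+\frac{\lambda^2}3 .
\]
As $|\lambda|\to\infty$, the fraction $\cI/\cJ$ of the classical information tends to zero. The ratio $\mathcal V\cI$ of the plug-in variance to the optimal variance grows like $|\lambda|/3$.

For the reconstruction of $\ell(\bY_1)$, we have $\langle x,C_1x\rangle=1$ and $(Rx)_t=\lambda tG_t$. The equation $f_t+\lambda^2\int_0^1(t\wedge u)f_u\,du=t$ is solved by $f_t=\sinh(\lambda t)/(\lambda\cosh\lambda)$. Thus
\[
\langle x,\Pi x\rangle=1-\lambda^2\int_0^1uf_u\,du=f_1=\frac{\tanh\lambda}{\lambda}.
\]
The polygonal signature can therefore also be worse than the optimal reconstruction by an arbitrarily large factor.
\end{example}

\appendix

\section{Notation and Conventions}\label{apx:notation}

\begin{center}\small
\begin{tabular}{ll}
\toprule
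Symbol & Description\\ \midrule
$m,n,d,q$ & dimensions of solution, noise and parameter; truncation level\\
$N,\ \eps,\ \theta_N$ & number of sampling intervals; $N^{-1/2}$; $\theta_0+\eps h$\\
$S_k,\ \hS_k,\ \vartheta_k$ & true and polygonal signatures at $t_k$; the pair $(\theta_N,S_k)$\\
$y_k,\ \alpha_k,\ Z^N_k$ & rescaled increment, local error and accumulated error\\
$G,\ H$ & normalized derivatives of the covariance\\
$\Gamma,\ C,\ K$ & covariance rate of $Z$; its integral; covariance operator of $HZ$\\
$\cJ,\ \cI,\ \mathcal V$ & classical information; true information; plug-in covariance\\
$P^N_h,\ \PP_h,\ \QQ_h$ & law of the data; joint law with the errors; reference measure\\
\bottomrule
\end{tabular}
\end{center}

In estimates of conditional moments, the symbols $O(\cdot)$ and $o(\cdot)$ are uniform in $k$ as long as those of $S_k$ and $Z^N_k$ that occur in the estimate stay in a fixed bounded set. Once their maxima over $k$ are known to be tight, a sum of $N$ terms of order $o(\eps^2)$ tends to zero in probability.

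\section{Proofs of Lemmas and Propositions}\label{apx:proofs}

\begin{proof}[Proof of Lemma \ref{lem:onestep}]
The vector fields in the equation for $X$ are smooth, and affine outside a compact set. Let $y(u)$ be defined as in \eqref{eq:onestep} with upper limit $u$. By the standard differentiability theory of SDEs \cite{Wat,Nua}, the iterated integrals of $(u,y(u))$ are smooth functions of $(\eps,\vartheta)$ with values in $\mathbb D^\infty$. The element $s^{-1}X_1$ is the signature of $(\eps^2u,\eps y(u))$. It is a polynomial in $\eps$ and these integrals, of the form
\[
s^{-1}X_1=\bone+\eps y+\eps^2\Big(e_0+\int_0^1y(u)\otimes\circ\,dy(u)\Big)+\eps^3(\cdots).
\]
Hence $\alpha$ extends smoothly to $\eps=0$. There $y(u)=B_\theta(s)W_u$, and $\alpha=\int_0^1 y(u)\otimes\circ\,dy(u)-\frac12y\otimes y$ is the stated combination of areas. The substitution $(\eps,W)\mapsto(-\eps,-W)$ preserves $X$ and $\alpha$, and changes the sign of $y$. Thus $\E[yy^\top]$ and $\E\alpha$ are smooth and even in $\eps$, which proves (1).

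We next check the hypothesis of Theorem \ref{thm:malliavin}. Let $J_u$ be the derivative of $X_u$ in $s$, and let $\pi$ be the projection onto $\R^m$. For every $\eps$, including $\eps=0$, the Malliavin derivative of $y$ is
\[
D^a_uy=\pi J_1J_u^{-1}\big(X_uB^a_\theta(X_u)\big).
\]
At $u=1$, this equals $B^a_\theta(X_1)$. By Kolmogorov's criterion, all moments of the $\frac13$-H\"older constant $\Xi$ of $u\mapsto D_uy$ are locally bounded in $(\eps,\vartheta)$. For a unit vector $v\in\R^m$, we have $|v^\top D_uy|\ge\sqrt\kappa-\Xi(1-u)^{1/3}$. The smallest eigenvalue of the Malliavin matrix is therefore at least
\[
\frac\kappa4\min\Big\{1,\Big(\frac{\sqrt\kappa}{2\Xi}\Big)^3\Big\},
\]
whose negative moments are locally bounded. So Theorem \ref{thm:malliavin} applies with $\sigma=(\eps,\vartheta)$.

For a smooth family $U$, put $u_\sigma=p^U_\sigma/p_\sigma$ where the density $p_\sigma$ of $y$ is positive, and $u_\sigma=0$ elsewhere. Then $u_\sigma(y)=\E[U_\sigma\mid y]$. We claim that $\sigma\mapsto u_\sigma\sqrt{p_\sigma}$ is continuous in $L^2(\R^m)$ at every point with $\eps=0$. At such a point, $p_\sigma$ is a strictly positive normal density, so the convergence is uniform on balls of $\R^m$. Outside the ball of radius $R_0$, the Cauchy--Schwarz and Jensen inequalities give
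\[
\int_{|x|>R_0}|u_\sigma|^2p_\sigma\,dx\le\big(\E|U_\sigma|^4\big)^{1/2}\,\PP(|y|>R_0)^{1/2}.
\]
This is small for large $R_0$, locally uniformly in $\sigma$, and the claim follows. Taking $U=\alpha$ and using \eqref{eq:reversal} proves (2).

Taking $U=U'$ shows that $\partial_\vartheta p_\eps/\sqrt{p_\eps}$, defined as zero where $p_\eps=0$, is locally bounded in $L^2$ and continuous in $L^2$ at points with $\eps=0$. For $v=(g,zs)$, almost everywhere on $\R^m$,
\[
\sqrt{p_\eps(\vartheta+v)}-\sqrt{p_\eps(\vartheta)}=\frac12\int_0^1\frac{\partial_\vartheta p_\eps[v]}{\sqrt{p_\eps}}(\vartheta+tv)\,dt .
\]
To justify this at zeros of $p_\eps$, apply the fundamental theorem of calculus to $\sqrt{p_\eps+\delta}$ and let $\delta\downarrow0$. The derivative of $p_\eps$ vanishes at its zeros, and the displayed integrand provides the domination. By the continuity just proved, the right-hand side equals
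\[
\tfrac12\sqrt{p_0(\vartheta;\cdot)}\,\big\langle G(\vartheta)g+H(\vartheta)z,\,r(\vartheta,\cdot)\big\rangle+o(|v|)
\]
in $L^2$. Finally, the claim with $U=r(\vartheta,y)$ allows us to replace $p_0$ by $p_\eps$ here. This proves (3). Uniformity in $\vartheta$ follows in each case from continuity and compactness.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
(1) The solution with parameter $\theta_N$ converges uniformly in probability to $\bY$, by continuous dependence on parameters. In particular, $\max_k|S_k|$ is tight. Put $\widetilde Z^N_k=\eps\sum_{j<k}S_j\alpha_jS_j^{-1}$, and consider
\[
\zeta_k=\eps\,(S_k\alpha_kS_k^{-1},\,r_k).
\]
Lemma \ref{lem:onestep}(1) gives $\E_k\zeta_k=O(\eps^3)$ and $\E_k|\zeta_k|^4=O(\eps^4)$. Together with \eqref{eq:reversal} and the fact that $r$ is even in $y$, it also gives
\[
\E_k[\zeta_k\zeta_k^*]=\eps^2\begin{pmatrix}\Gamma(\vartheta_k)&0\\0&\Id\end{pmatrix}+o(\eps^2),\qquad
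\E_k\big[\zeta_k(W_{t_{k+1}}-W_{t_k})^\top\big]=o(\eps^2).
\]
By Theorem \ref{thm:arrays}(2), we have $(\widetilde Z^N,M^N)\to(Z,M)$ stably.

Let $\tau$ be the first $k$ for which $|S_k|$ or $|Z^N_k|$ exceeds $R_0$. By \eqref{eq:recursion},
\[
Z^N_k-\widetilde Z^N_k=\eps^2\sum_{j<k}S_j\alpha_jS_j^{-1}Z^N_j .
\]
Theorem \ref{thm:arrays}(1) shows that this tends to zero uniformly over $k\le\tau\wedge N$. The maxima of $|S_k|$ and $|\widetilde Z^N_k|$ are tight, so $\limsup_N\PP(\tau\le N)\to0$ as $R_0\to\infty$. Hence $Z^N-\widetilde Z^N\to0$ uniformly in probability. It follows that $\hS=(\bone+\eps Z^N)^{-1}S\to\bY$.

(2) Put $f(\vartheta,y)=\phi(\vartheta)r(\vartheta,y)$. We have $(\theta_0+\eps g,\hS_k)=\vartheta_k-\eps v_k$ with $v_k=(h-g,Z^N_k\hS_k)$. Taylor's formula gives
\[
X^N_{t_k}(\theta_0+\eps g)=\eps\sum_{j<k}\phi(\vartheta_j)r_j-\eps^2\sum_{j<k}\partial_\vartheta f(\vartheta_j,y_j)[v_j]+O_P\Big(\eps^3\sum_{j<N}(1+|y_j|^2)\Big).
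\]
The last term is $O_P(\eps)$. The function $\partial_\vartheta f$ is affine in $yy^\top$. By Lemma \ref{lem:onestep}(1) and Theorem \ref{thm:arrays}(1), replacing $y_jy_j^\top$ by $c_{\theta_N}(S_j)$ in the second sum causes an error $o_P(1)$. This error is affine in $g$, so the estimate is uniform for bounded $g$. After the replacement, $r$ vanishes. Differentiating the identity $c^{-1/2}cc^{-1/2}=\Id$ shows that $\partial_\vartheta r[v]$ becomes $-2^{-1/2}c^{-1/2}\partial_\vartheta c[v]c^{-1/2}$. Therefore
\[
X^N_{t_k}(\theta_0+\eps g)=\eps\sum_{j<k}\phi(\vartheta_j)r_j+\eps^2\sum_{j<k}\phi(\vartheta_j)\big(G(\vartheta_j)(h-g)+H(\vartheta_j)Z^N_j\big)+o_P(1).
\]
Interpolation between grid points is negligible, because $\eps\max_k|y_k|^2\to0$ in probability. Both assertions now follow from part (1) and Theorem \ref{thm:arrays}(2).

(3) At $\theta=\theta_0+\eps g$, the functions $\widehat G,\widehat H,\widehat\Gamma$ converge uniformly to $G,H,\Gamma$. Hence $\widehat K\to K$ in operator norm. The inverses of $\Id+\widehat K$ and $\Id+K$ have norm at most one, so $\widehat w\to w$ in $L^2$ and $\cI_N(\theta)\to\cI$. The derivative $\widehat\Gamma_t\int_t^1\widehat H_u^*\widehat w_u\,du$ of $\widehat\psi$ then converges uniformly to $\dot\psi$. By Fubini's theorem,
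\[
\Delta_N(\theta)=\int_0^1\widehat G_t^*\,d\xi^N_t(\theta)-\int_0^1\Big(\frac{d\widehat\psi_t}{dt}\Big)^*\Big(\int_t^1\widehat H_u^*\,d\xi^N_u(\theta)\Big)dt .
\]
The same identity without hats holds for $\Delta$, conditionally on $W$. Apply part (2) with $\phi=G^*$ and $\phi=H^*$, and use $w^*G=\cI$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Choose a smooth function $0\le\chi\le1$ that has compact support in $\cO$ and equals one on $\cO_{j+1}$. Put
\[
A'_\theta=\chi A_\theta,\qquad B'_\theta=\big(\chi B_\theta,\ (1-\chi)\Id\big).
\]
The new covariance is $\chi^2c_\theta+(1-\chi)^2\Id$, so this model is regular for $\theta$ near $\theta_0$. For each parameter, the two solutions agree up to their common exit time $\tau$ from $\cO_{j+1}$. This proves (1).

Let $E_N$ be the set of data for which every $\hS_k$ lies in $\cO_j$. Work under $h$, and suppose that $\tau\le1$ and the data of either model lie in $E_N$. The element $\hS_{\lfloor N\tau\rfloor}$ is common to both models. Its distance from the regular solution at time $\tau$ is at least $\operatorname{dist}(\cO_j,\tV_1\setminus\cO_{j+1})>0$. By Proposition \ref{prop:limit}(1), the probability of this event tends to zero. The same proposition shows that, on $\Omega_j$, the data of the regular model lie in $E_N$ outside an event of vanishing probability. This proves (2).

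Let $f_h$ and $f'_h$ be the densities of the data in the two models, relative to a common dominating measure. The coupling above shows that $\int_{E_N}|f_h-f'_h|\to0$ for every $h$. Thus $(f_h-f_h')/f_0$ and $(f_0-f'_0)/f_0$ tend to zero in $P^N_0$-probability on $E_N$. The ratio $f_h'/f_0'$ is tight in the regular model, since its mean is at most one. Part (3) follows from
\[
\frac{f_h}{f_0}-\frac{f'_h}{f'_0}=\frac{f_h-f'_h}{f_0}-\frac{f'_h}{f'_0}\cdot\frac{f_0-f'_0}{f_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:complete}]
Work under $h$, and put
\[
b^N_k=G(\vartheta_k)h+H(\vartheta_k)Z^N_k,\qquad a_k=\eps\langle b^N_k,r_k\rangle,\qquad
\omega_k=\sqrt{\frac{p_\eps(\theta_0,\hS_k;y_k)}{p_\eps(\theta_N,S_k;y_k)}}-1 .
\]
We have $\theta_0=\theta_N-\eps h$ and $\hS_k=S_k-\eps(Z^N_k+O(\eps))S_k$. Lemma \ref{lem:onestep} therefore gives $\omega_k=-\frac12a_k+\delta_k$, where
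\[
\E_k\delta_k^2=o(\eps^2),\qquad \E_ka_k=O(\eps^3),\qquad \E_ka_k^2=\eps^2|b^N_k|^2+o(\eps^2),\qquad \E_ka_k^4=O(\eps^4).
\]
Both densities integrate to one, so the same lemma gives
\[
\E_k\omega_k=-\frac12\Big\|\sqrt{p_\eps(\theta_0,\hS_k;\cdot)}-\sqrt{p_\eps(\theta_N,S_k;\cdot)}\Big\|_{L^2}^2=-\frac{\eps^2}8|b^N_k|^2+o(\eps^2).
\]
Let $D_N=\eps^2\sum_k|b^N_k|^2$, which is tight. By Theorem \ref{thm:arrays}(1), each of
\[
\sum_k(\delta_k-\E_k\delta_k),\qquad \sum_k\delta_k^2,\qquad \sum_ka_k^4,\qquad \sum_ka_k^2-D_N
\]
tends to zero in probability. Consequently, $\max_k|\omega_k|\to0$, and
\[
\sum_k\omega_k=-\frac12\sum_ka_k-\frac18D_N+o_P(1),\qquad \sum_k\omega_k^2=\frac14D_N+o_P(1).
\]
Expanding the logarithm yields
\[
\Lambda_N=-2\sum_k\log(1+\omega_k)=\sum_ka_k+\frac12D_N+o_P(1).
\]
The joint convergence follows from Proposition \ref{prop:limit} and Theorem \ref{thm:arrays}(2).

The processes $b$ and $M=\xi-\int b\,dt$ are functions of $(O,Z)$. So is $\Lambda$, as a limit in probability of Riemann sums. Finally, $M$ is independent of $b$, and hence $\E[e^{-\Lambda}\mid b]=1$. Contiguity follows from Theorem \ref{thm:lecam}.
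\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sufficient}]
Fix a deterministic step function $\eta:[0,1]\to\tV_0$, and put
\[
\zeta_k=\langle\eta_{t_k},Z^N_{k+1}-Z^N_k\rangle=\eps\langle\eta_{t_k},S_k\alpha_k\hS_k^{-1}\rangle,\qquad
V_N=\int_0^1\langle\eta_t,\widehat\Gamma_t\eta_t\rangle\,dt,
\]
where $\widehat\Gamma$ is evaluated at $\theta_0$. Let $\mu_{j,k}$ be the integral of $\zeta_k^j$ against $\nu_\eps(\vartheta_k,y_k;d\alpha_k)$. Let $\mathcal H_k$ be generated by all the data and by $\alpha_0,\dots,\alpha_{k-1}$. The function $\mu_{j,k}$ has two interpretations. Under $\PP_h$, it is the conditional mean of $\zeta_k^j$ given the past and $y_k$. Under $\QQ_h$, it is the conditional mean given $\mathcal H_k$.

We estimate it using the first interpretation. By parts (1) and (2) of Lemma \ref{lem:onestep},
\begin{gather*}
\E_k\mu_{1,k}=O(\eps^3),\qquad \E_k\mu_{1,k}^2=o(\eps^2),\\
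\E_k\mu_{2,k}=\eps^2\langle\eta_{t_k},\widehat\Gamma_{t_k}\eta_{t_k}\rangle+o(\eps^2),\qquad \E_k\mu_{2,k}^2\le\E_k\mu_{4,k}=O(\eps^4).
\end{gather*}
Theorem \ref{thm:arrays}(1) shows that, in $\PP_h$-probability,
\begin{equation}\label{eq:moments}
\sum_k\mu_{1,k}\to0,\qquad\sum_k\mu_{1,k}^2\to0,\qquad\sum_k\mu_{2,k}-V_N\to0,\qquad\sum_k\mu_{4,k}\to0 .
\end{equation}
By contiguity, \eqref{eq:moments} and the tightness of $V_N$ also hold under $\QQ_h$.

We now work under $\QQ_h$, and follow the usual proof of the martingale central limit theorem \cite[Chapter VIII]{JS}. Put $\varphi_k=\E[e^{i\zeta_k}\mid\mathcal H_k]$. With absolute constants,
\[
\varphi_k=1+i\mu_{1,k}-\tfrac12\mu_{2,k}+O\big(\sqrt{\mu_{2,k}\mu_{4,k}}\big),\qquad |\varphi_k-1|^2\le2\mu_{1,k}^2+\mu_{4,k}.
\]
Let $g_N=e^{-V_N/2}$, which is $\mathcal H_0$-measurable. It follows from \eqref{eq:moments} that $g_N^{-1}\prod_{k<N}\varphi_k\to1$ in probability.

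Let $\tau$ be the first $k<N$ with $|\varphi_0\cdots\varphi_k|<g_N/2$, and put $\tau=N$ if there is none. This is an $(\mathcal H_k)$-stopping time. The moduli of the products are nonincreasing, so $\QQ_h(\tau=N)\to1$. The process
\[
U_k=g_N\prod_{j<k\wedge\tau}\frac{e^{i\zeta_j}}{\varphi_j}
\]
is an $(\mathcal H_k)$-martingale bounded by $2$, and $U_N-\exp(i\sum_k\zeta_k)\to0$ in probability. Hence
\[
\E\Big[\exp\Big(i\sum_k\zeta_k\Big)\,\Big|\,\mathcal H_0\Big]-g_N\to0\qquad\text{in }L^1(\QQ_h).
\]

Multiply by a bounded continuous function $f$ of the $\mathcal H_0$-measurable pair $(O_N,T_N)$, and pass to the limit. The limit paths are continuous by Lemma \ref{lem:complete} and Theorem \ref{thm:lecam}, so we obtain
\[
\E\Big[f(O,T)\exp\Big(i\int_0^1\langle\eta_t,dZ_t\rangle\Big)\Big]=\E\Big[f(O,T)\exp\Big(-\frac12\int_0^1\langle\eta_t,\Gamma_t\eta_t\rangle\,dt\Big)\Big].
\]
As $\eta$ varies, this determines the conditional law of $Z$ given $(O,T)$. That law depends only on $\bY$, which is a component of $O$.
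\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:independent}]
Choose a subsequence of the dyadic partitions along which, almost surely on $\Omega_0$, the discrete covariations of all coordinates of $\bY$ converge uniformly to their brackets. By bilinearity and \eqref{eq:lift}, on this event the quadratic variation of $\ell(\bY)$ has density
\[
\sum_{i,j=1}^mc^{ij}_{\theta_0}(\bY_t)\,\ell(\bY_te_i)\,\ell(\bY_te_j),
\]
simultaneously for all $\ell$.

We use induction on the highest level on which $\ell$ depends. Level zero is immediate. Suppose that $\ell(\bY)$ vanishes on an interval. Since $c_{\theta_0}(\bY_t)$ is positive definite, $\ell(\bY_te_i)$ vanishes there for every $i\ge1$. The functionals $x\mapsto\ell(xe_i)$ have lower level, so they are zero by induction. Thus $\ell$ involves only the empty word and words ending in $0$. The function $\ell(\bY_t)$ is then differentiable, with derivative $\ell(\bY_te_0)$. By induction again, $x\mapsto\ell(xe_0)$ is zero. So $\ell$ has level zero, and hence $\ell=0$.
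\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:preliminary}]
If $h^\top\cJ h=0$, then $\partial_\theta\gamma_{\theta_0}[h](\bY_t)=0$ for all $t$. Lemma \ref{lem:independent} gives $\partial_\theta\gamma_{\theta_0}[h]=0$, and so $h=0$.

By the same lemma, the Gram matrix $\eps^2\sum_k\hS_k\hS_k^*$ of the regressors converges on $\Omega_0$ to an invertible matrix. Since $\hS_k$ is group-like,
\[
y_ky_k^\top-\gamma(\hS_k)=\sqrt2\;c_{\theta_0}(\hS_k)^{1/2}\,r(\theta_0,\hS_k,y_k)\,c_{\theta_0}(\hS_k)^{1/2}.
\]
Proposition \ref{prop:limit}(2) and Lemma \ref{lem:local} therefore show that $\eps\sum_k\hS_k^I\,(y_ky_k^\top-\gamma(\hS_k))$ is tight on $\Omega_0$, for every word $I$ and under every $h$. The normal equations give $\bar\gamma-\gamma=O_P(\eps)$, and thus
\[
|\gamma_{\bar\theta_N}-\gamma|\le2|\bar\gamma-\gamma|+\eps=O_P(\eps).
\]
The inverse of a smooth embedding is continuous on its image and Lipschitz near $\gamma$. Hence $\bar\theta_N-\theta_0=O_P(\eps)$ on $\Omega_0$.
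\end{proof}

\end{document}
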